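# $\mathcal X$-Armed Bandits: Which Risks Escape the Curse of Dimension?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which functionals of the reward distribution can be optimized without a budget exponential in the dimension $D$, when the black box is concave and Lipschitz in every scenario. With bandit feedback and a small fixed accuracy, a continuous nonconstant functional requires $\Theta(D^2)$ evaluations if it respects second-order stochastic dominance, and $e^{\Theta(D)}$ if it does not. If two points can be evaluated in the same scenario, $\Theta(D)$ evaluations suffice for every monotone functional. The gap between one-point and two-point feedback, which is a factor $D$ for the mean and the CVaR, is thus exponential for every monotone functional that is not risk-averse. We prove the same exponential gap for quantiles. Finally, in fixed dimension, we show that the minimax regret for a quantile of an affine black box, with $m\le D$ evaluations per scenario, is $T^{-1/(D+2-m)}$ up to logarithmic factors.

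## 1. Introduction

Let $\Phi:\mathcal X\times\Omega\to[0,1]$ be a stochastic black box, with a decision $x\in\mathcal X\subset\mathbb R^D$ and a random scenario $\omega\in\Omega$. Write $P_x$ for the law of $\Phi(x,\cdot)$. Given a functional $\psi$, the objective is $g(x)=\psi(P_x)$, and $x^*$ denotes a maximizer. After $T$ evaluations a learner returns a point $\hat x$ and incurs the simple regret $r_T=g(x^*)-g(\hat x)$.

Torossian, Garivier and Picheny (2019) proposed StoROO for this problem. Its regret is of order $(\log T/T)^{1/(d+2)}$ for the mean, for quantiles and for the CVaR alike. For a Lipschitz objective the near-optimality dimension $d$ can equal $D$, and the budget is then exponential in $D$.

For the mean, concavity of $\Phi(\cdot,\omega)$ removes this curse. At fixed accuracy, the budget is of order $D^2$ with one evaluation per scenario (Flaxman et al., 2005; Shamir, 2013) and of order $D$ with two (Agarwal et al., 2010; Duchi et al., 2015). Recent work refines the polynomial dependence on $D$ at high accuracy (Rajaraman and Han, 2026).

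Less is known for other risks. Cardoso and Xu (2019) obtain polynomial bounds for the CVaR and its mixtures, for which $g$ is concave. Hu et al. (2023) optimize quantiles locally and use common scenarios to reduce variance. Dey et al. (2026) treat prospect-theoretic criteria when the noise laws are known or lie in a class of controlled complexity. Optimizing a quantile is NP-hard (Benati and Rizzi, 2007), but this says nothing about the number of evaluations.

In this paper we classify all continuous nonconstant functionals. At a small fixed accuracy, the budget for concave Lipschitz black boxes is as follows.

| $\psi$ respects | one evaluation per scenario | two or more |
|---|---|---|
| second-order dominance | $\Theta(D^2)$ | $\Theta(D)$ |
| first-order dominance only | $e^{\Theta(D)}$ | $\Theta(D)$ |
| neither | $e^{\Theta(D)}$ | $e^{\Theta(D)}$ |

We first establish the middle column (Theorem 7), which is our main result: under bandit feedback, risk aversion is necessary and sufficient to avoid the curse. We then give an algorithm for the last column (Theorem 10). To our knowledge, no exponential separation between the two feedback models was known for concave black boxes. Next we prove this separation for quantiles of every order (Theorem 11). We also find their minimax rate on affine black boxes (Theorem 12): even there, the exponent $D+2$ of StoROO can only be lowered to $D+1$ under bandit feedback. We end with the CVaR and other usual risks. Proofs are in the appendix.

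## 2. Problem setup

### 2.1 Concave black boxes and feedback

Except in Section 5.2, $\mathcal X$ is the unit ball of the Euclidean norm $|\cdot|$, and $\Pi$ is the projection onto it. The class $\mathcal C_D$ consists of the measurable $\Phi:\mathcal X\times\Omega\to[0,1]$ that satisfy the following.

**Assumption 1:** For every $\omega$, the function $\Phi(\cdot,\omega)$ is concave and $1$-Lipschitz.

In each round the learner chooses at most $m$ points. A new independent scenario is drawn, and the values at these points are revealed. The budget $T$ counts evaluations, and the learner may randomize. The case $m=1$ is the bandit feedback of StoROO. The case $m=2$ amounts to running a simulator twice with the same seed.

Let $N_m(\psi,D,\varepsilon)$ be the smallest budget with which some algorithm achieves $r_T\le\varepsilon$ with probability at least $3/4$ on every $\Phi\in\mathcal C_D$.

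### 2.2 Monotonicity and risk aversion

For a law $P$ on $[0,1]$ with distribution function $F_P$, put
$$G_P(t)=\mathbb E_{Y\sim P}\min(Y,t)=\int_0^t(1-F_P),\qquad t\in[0,1].$$
For a random variable $Y$, we write $\psi(Y)$ for the value of $\psi$ at its law.

**Definition 1.** The functional $\psi$ is *monotone* if $F_P\ge F_Q$ implies $\psi(P)\le\psi(Q)$. It is *risk-averse* if $G_P\le G_Q$ implies $\psi(P)\le\psi(Q)$.

These two orders are first- and second-order stochastic dominance. A risk-averse functional is monotone, but its objective $g$ need not be concave.

Continuity refers to the distance $\mathcal W_1(P,Q)=\int|F_P-F_Q|$, for which the set of laws is compact. For a continuous $\psi$ and an accuracy $\varepsilon$, we can therefore fix $\delta\in(0,1]$ such that
$$\mathcal W_1(P,Q)\le\delta\ \Longrightarrow\ |\psi(P)-\psi(Q)|\le\varepsilon/3. \tag{1}$$

### 2.3 From a list to a single point

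Our algorithms first build a list of $L$ candidates and then evaluate each of them $\lceil\log(16L)/(2\delta^2)\rceil$ times. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), all the empirical distribution functions are uniformly $\delta$-accurate with probability at least $7/8$. Returning the candidate with the best plug-in value then loses at most $2\varepsilon/3$.

It is thus enough that the list contain an $\varepsilon/3$-optimal point with probability $7/8$. In particular, a $\delta$-net of $\mathcal X$ gives $N_1\le e^{O(D)}$ for every continuous $\psi$ and fixed $\varepsilon$.

## 3. Optimization with bandit feedback

### 3.1 Risk-averse functionals

A second-order dominance constraint defines a convex set of decisions (Dentcheva and Ruszczyński, 2003). We therefore guess the curve $G_{P_{x^*}}$ and solve one concave problem per guess. The number of guesses does not depend on $D$. This approach parallels the representation of risk-averse monetary measures as infima of convex ones (Mao and Wang, 2020).

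**Proposition 2.** *If $\psi$ is continuous and risk-averse, then $N_1(\psi,D,\varepsilon)\le D^2\exp(C/\sqrt\delta)$, where $C$ is an absolute constant.*

### 3.2 Hiding the optimum

The exponential lower bounds use a hidden direction, a device that goes back to Nemirovski and Yudin (1983). For a unit vector $v$ and $s\in(0,1)$, define the slab $S_v=\{x\in\mathcal X:|\langle v,x\rangle|\le s\}$.

**Proposition 3.** *Let $(\Phi_v)$ be a family indexed by the unit sphere or by $\{\pm D^{-1/2}\}^D$. Suppose that every $x\in S_v$ has regret greater than $\varepsilon$ under $\Phi_v$. Suppose also that for $x\in S_v$ the law of $\Phi_v(x,\cdot)$ is a law $P_x^0$ that does not depend on $v$. If an algorithm with $m=1$ has regret at most $\varepsilon$ with probability at least $3/4$ on every $\Phi_v$, then*
$$T\ge\tfrac38e^{Ds^2/2}-1.$$
*If $\Phi_v$ coincides on $S_v\times\Omega$ with a fixed black box $\Phi^0$, this bound holds for every $m$.*

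For a monotone $\psi$, Section 4 shows that the direction cannot be hidden scenario by scenario. We must make the rewards depend on $v$ while their law does not.

A harmonic oscillator with a uniform phase has this property: each trajectory moves, but the law of the position is stationary. We let $t=\langle v,x\rangle$ play the role of time and release the oscillator at the boundary of the slab. It then moves at constant speed, and its law spreads out.

From now on $\Theta$ is uniform on $[0,2\pi]$ and independent of the other variables. Let $(M,R)$ be a random pair with $R\ge0$, and let $\bar t$ be the point of $[-s,s]$ closest to $t=\langle v,x\rangle$. With $\omega=(M,R,\Theta)$, define
$$\Phi_v(x,\omega)=M+R\big[\cos(\Theta+\lambda\bar t)-\lambda(t-\bar t)\sin(\Theta+\lambda\bar t)\big]-\frac\kappa2\big[|x|^2-(t-\bar t)^2\big]. \tag{2}$$

**Proposition 4.** *Let $\lambda,\kappa>0$ and suppose that, in every scenario,*
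$$\lambda^2R\le\kappa,\qquad\lambda R+\kappa\le1,\qquad\tfrac\kappa2+R\sqrt{1+\lambda^2}\le M\le1-R\sqrt{1+\lambda^2}.$$
*Then $\Phi_v\in\mathcal C_D$, and $\Phi_v(x,\cdot)$ has the law of*
$$M+R\sqrt{1+\lambda^2(t-\bar t)^2}\,\cos\Theta-\frac\kappa2\big[|x|^2-(t-\bar t)^2\big].$$

On the slab this law does not involve $v$. At $x=v$ the amplitude is multiplied by $\sqrt{1+\lambda^2(1-s)^2}$, while the term that ensures concavity costs less than $\kappa s$. For a thin slab, the point $v$ is therefore better than every point of the slab as soon as $\psi$ rewards this wider amplitude. The next proposition shows that spreads of this special form detect every failure of risk aversion.

**Proposition 5.** *Let $\psi$ be continuous and monotone but not risk-averse. There exist $b>0$ and a random pair $(M,R)$ with $b\le M-R\le M+R\le1-b$ such that $\psi(M+R\cos\Theta)>\psi(M)$.*

### 3.3 The classification

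It remains to check that no nonconstant functional is cheaper than the mean. This follows by adapting the classical arguments for linear objectives (see Shamir, 2013; Duchi et al., 2015).

**Proposition 6.** *Let $\psi$ be continuous, monotone and nonconstant. There exist $c,\varepsilon_0>0$ such that, for all $\varepsilon<\varepsilon_0$ and all $D$ and $m$, we have $N_1\ge cD^2$ and $N_m\ge3D/16-1$.*

Combining Propositions 2 to 6 gives the main result.

**Theorem 7.** *Let $\psi$ be continuous and nonconstant. There exists $\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0)$, as $D\to\infty$,*
$$N_1(\psi,D,\varepsilon)=\begin{cases}\Theta(D^2)&\text{if $\psi$ is risk-averse},\\ e^{\Theta(D)}&\text{otherwise.}\end{cases}$$
*The implicit constants depend only on $\psi$ and $\varepsilon$.*

**Remark:** The exponential bound holds, with the same proof, if each query reveals the whole law $P_x$. Tighter confidence bounds cannot remove it.

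For a $1$-Lipschitz $\psi$, Proposition 2 gives $D^2\exp(O(\varepsilon^{-1/2}))$. The power $\varepsilon^{-1/2}$ cannot be improved over this class.

**Proposition 8.** *For every $D$ there is a risk-averse $\psi$, $1$-Lipschitz for $\mathcal W_1$, such that $N_m(\psi,D,2^{-15}D^{-2})\ge\frac38e^{9D/32}-1$ for every $m$.*

## 4. Optimization with two evaluations per scenario

### 4.1 The algorithm

Two nearby evaluations in one scenario reveal a directional derivative. From these we estimate the second moment matrix of the gradient, which has trace at most one and exposes the direction hidden in (2). The algorithm draws a step with this covariance and explores both of its signs.

Guessing a solution in stages along the main directions of second moment matrices is an idea of Diakonikolas et al. (2019), who used it to learn halfspaces with a margin. The matrix estimator is a truncated spectral estimator of the kind used in phase retrieval (Chen and Candès, 2017).

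**Algorithm 1.**

*Input:* $\rho\in(0,1/2]$.

*Define:* $B=C_1\rho^{-2}$, $h=\rho^4/(C_2D^2)$, $n=\lceil C_3D\rho^{-8}\rceil$ and $K=\lceil\rho^{-2}\rceil$, where $C_1,C_2,C_3$ are large absolute constants.

Build a binary tree with root $0$. At each node $x$ of depth less than $K$:

1. Repeat the following $n$ times, independently.
   - Draw $U$ uniform on $[-1,1]^D$ and $u\sim\mathcal N(0,I)$, and set $X=(1-\rho)x+\rho U/(2\sqrt D)$.
   - If $h|u|\le\rho/2$, obtain $\Delta=(\Phi(X+hu,\omega)-\Phi(X,\omega))/h$ from one scenario. Otherwise set $\Delta=0$.
   - Set $W=\frac12\min(\Delta^2,B)(uu^\top-I)$.
2. Let $\hat\Sigma$ be a positive semidefinite matrix of trace at most one that is closest, in operator norm, to the average $\bar W$.
3. Draw $\xi\sim\mathcal N(0,\hat\Sigma)$ and create the children $\Pi(x+\rho\xi)$ and $\Pi(x-\rho\xi)$.

*Return* the list of all nodes.

### 4.2 Analysis of the algorithm

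The algorithm does not use $\psi$. Its guarantee compares rewards scenario by scenario.

**Proposition 9.** *Algorithm 1 uses at most $D\exp(C/\rho^2)$ evaluations and returns at most $\exp(C/\rho^2)$ points. For every $\Phi\in\mathcal C_D$ and $y\in\mathcal X$, with probability at least $7/8$ the list contains a point $x$ such that*
$$\Big(\mathbb E_\omega\big(\Phi(y,\omega)-\Phi(x,\omega)\big)_+^2\Big)^{1/2}\le48\rho.$$

Taking $y=x^*$ gives the second half of the classification.

**Theorem 10.** *If $\psi$ is continuous and monotone, then $N_2(\psi,D,\varepsilon)\le D\exp(C/\delta^2)$. For every continuous nonconstant $\psi$, every $m\ge2$ and every small enough fixed $\varepsilon$, the budget $N_m$ is $\Theta(D)$ if $\psi$ is monotone and $e^{\Theta(D)}$ otherwise.*

## 5. Optimizing quantiles

Fix $\tau\in(0,1)$ and let $g(x)=q_x(\tau)=\inf\{t:F_x(t)\ge\tau\}$, where $F_x=F_{P_x}$. This functional is not continuous, so it needs separate statements.

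### 5.1 High dimension

**Theorem 11.**

*(i) Let $a\in(0,1)$ and $b\in(0,\tau/3)$. With $m=2$ and $D\exp(C/(a^2b))$ evaluations, one can return on every $\Phi\in\mathcal C_D$ a point such that, with probability at least $3/4$,*
$$q_{\hat x}(\tau)\ge q_{x^*}(\tau-3b)-a.$$

*(ii) Consider the black boxes in $\mathcal C_D$ whose laws have densities and satisfy $q_x(\tau)-q_x(\tau-u)\le2u/\tau$ for all $x$ and all $u\in(0,\tau)$. On this class, regret $\varepsilon\in(0,1)$ is reached with probability $3/4$ using $D\exp(C/(\tau\varepsilon^3))$ evaluations when $m=2$. When $m=1$, regret $1/60$ requires at least $\frac38e^{D/200}-1$ evaluations.*

The lower bound holds for every $\tau$, including the low orders used for cautious decisions.

### 5.2 Fixed dimension

We now fix $D$ and let $T$ grow. Take $\mathcal X=[-1,1]^D$ and an affine black box
$$\Phi(x,\omega)=A(\omega)+\langle x,Z(\omega)\rangle\in[0,1].$$
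This is the random coefficient model (see Hoderlein et al., 2010), in which $P_x$ is a Radon projection of the law of $(A,Z)$.

**Assumption 2:** Every $P_x$ has a density that is at most $\Lambda$ everywhere and at least $1/\Lambda$ within distance $1/\Lambda$ of $q_x(\tau)$.

Let $\mathcal R_m(T)$ be the infimum of the regrets that can be guaranteed with probability $3/4$ on all affine black boxes satisfying Assumption 2.

**Theorem 12.** *Let $1\le m\le D$ and $\Lambda\ge16/\min(\tau,1-\tau)$. There exist $c,C>0$, depending on $D$, $\tau$ and $\Lambda$, such that for all large $T$,*
$$c\,T^{-\frac1{D+2-m}}\le\mathcal R_m(T)\le(\log T)^C\,T^{-\frac1{D+2-m}}.$$

With bandit feedback, the affine structure lowers the worst-case exponent $D+2$ of StoROO by exactly one. Each further evaluation of the same scenario lowers it by one more, until the parametric rate is reached.

## 6. Optimizing CVaR and other risks

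A distortion functional has the form $\psi(P)=\int_0^1w(1-F_P(t))\,dt$, where $w$ is continuous and nondecreasing with $w(0)=0$ and $w(1)=1$. It is continuous and monotone. It is risk-averse exactly when $w$ is convex (Yaari, 1987), which is also the condition for $-\psi$ to be coherent. Theorems 7 and 10 give the following.

**Corollary 13.** *At a small fixed accuracy, a distortion functional has $N_1=\Theta(D^2)$ if it is coherent and $N_1=e^{\Theta(D)}$ otherwise. In both cases $N_2=\Theta(D)$.*

The CVaR corresponds to $w(u)=(u-\tau)_+/(1-\tau)$ and falls in the first case. Trimmed means and the inverse-S weightings of prospect theory fall in the second.

Other functionals are classified in the same way. An expectile of order $\tau$ is monotone, and is risk-averse exactly when $\tau\le1/2$. The mean minus a positive multiple of the standard deviation is not monotone, since it prefers the constant $0$ to a Bernoulli variable with a small parameter. Its cost is exponential for every $m$.

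## 7. Conclusion

Quantiles and the CVaR have the same guarantees under a smoothness assumption, but they behave very differently on concave black boxes. Under bandit feedback, risk aversion is exactly the property that avoids the curse of dimension. A second evaluation of each scenario weakens the requirement to monotonicity.

Our algorithms settle the dependence on $D$, but their constants are too large for direct use. The high-dimensional results are proved for the Euclidean ball, and other geometries remain to be studied. In fixed dimension, the minimax exponent for quantiles of general concave black boxes with $m=1$ lies between $D+1$ and $D+2$. We leave its value open.

## References

- A. Agarwal, O. Dekel, L. Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. *COLT*, 2010.
- S. Benati, R. Rizzi. A mixed integer linear programming formulation of the optimal mean/Value-at-Risk portfolio problem. *European J. Oper. Res.*, 2007.
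- E. M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. *Siberian Math. J.*, 1976.
- A. R. Cardoso, H. Xu. Risk-averse stochastic convex bandit. *AISTATS*, 2019.
- R. V. Chacon, J. B. Walsh. One-dimensional potential embedding. *Séminaire de Probabilités X*, 1976.
- Y. Chen, E. Candès. Solving random quadratic systems of equations is nearly as easy as solving linear systems. *Comm. Pure Appl. Math.*, 2017.
- D. Dentcheva, A. Ruszczyński. Optimization with stochastic dominance constraints. *SIAM J. Optim.*, 2003.
- D. Dey, S. Bhore, A. Ghosh. Risk-sensitive non-parametric and kernel bandits. arXiv:2611.06489, 2026.
- I. Diakonikolas, D. Kane, P. Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. *NeurIPS*, 2019.
- J. Duchi, M. Jordan, M. Wainwright, A. Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. *IEEE Trans. Inform. Theory*, 2015.
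- A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.
- M. Giles, T. Nagapetyan, K. Ritter. Multilevel Monte Carlo approximation of distribution functions and densities. *SIAM/ASA J. Uncertain. Quantif.*, 2015.
- S. Hoderlein, J. Klemelä, E. Mammen. Analyzing the random coefficient model nonparametrically. *Econometric Theory*, 2010.
- J. Hu, M. Song, M. C. Fu. Quantile optimization via multiple timescale local search for black-box functions. arXiv:2308.07607, 2023.
- T. Mao, R. Wang. Risk aversion in regulatory capital principles. *SIAM J. Financial Math.*, 2020.
- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- N. Rajaraman, Y. Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.
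- O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.
- L. Torossian, A. Garivier, V. Picheny. $\mathcal X$-armed bandits: optimizing quantiles, CVaR and other risks. *ACML*, 2019.
- L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- M. Yaari. The dual theory of choice under risk. *Econometrica*, 1987.

## Appendix A

### A.1 Proofs related to bandit feedback

If $\varphi$ is concave, $1$-Lipschitz and differentiable at $X$, the tangent inequality at $X$ gives, for all $x,y\in\mathcal X$,
$$\varphi(y)-\varphi(x)\le\langle\nabla\varphi(X),y-x\rangle+2|X-x|. \tag{3}$$
We apply this to random points $X$ that have a density, so differentiability holds almost surely.

**Proof of Proposition 2.**

*Step 1: approximate dominance is enough.* Suppose that $G_Q\ge G_P-\delta$, and let $Y\sim Q$. Let $c$ be the largest point of $[0,1]$ with $\mathbb E(c-Y)_+\le\delta$, and let $Q'$ be the law of $\max(Y,c)$. Then $\mathcal W_1(Q,Q')\le\delta$.

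For $t\le c$ we have $G_{Q'}(t)=t\ge G_P(t)$. If $c<t\le1$, then $\mathbb E(c-Y)_+=\delta$ and $G_{Q'}(t)=G_Q(t)+\delta\ge G_P(t)$. Hence $\psi(P)\le\psi(Q')\le\psi(Q)+\varepsilon/3$.

*Step 2: the concave problems.* Let $\rho=\delta/50$. The functions $G_P$ are concave, $1$-Lipschitz and bounded. They therefore admit a $\rho$-net $\mathcal G$ in the uniform norm, made of such functions, with $\log|\mathcal G|\le C/\sqrt\rho$ (Bronshtein, 1976). For $b\in\mathcal G$ define
$$\varphi_t(x)=\mathbb E\min(\Phi(x,\omega),t),\qquad f_b(x)=\min_{t\in[0,1]}\big(\varphi_t(x)-b(t)\big).$$
Both functions are concave and $1$-Lipschitz in $x$.

*Step 3: maximizing $f_b$.* Start from $x_0=0$. At $x_k$, make $\lceil\rho^{-2}\rceil$ evaluations and let $t_k$ minimize the empirical version of $\varphi_t(x_k)-b(t)$. Uniformly in $t$, the estimation error is at most $\int|\hat F-F_{x_k}|$, whose mean is at most $\rho/2$. Thus
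$$\mathbb E\big[\varphi_{t_k}(x_k)-b(t_k)-f_b(x_k)\big]\le\rho. \tag{4}$$
Next draw $u$ uniformly on the unit sphere, observe the reward $Y$ at $(1-\rho)x_k+\rho u$, and set $\xi_k=(D/\rho)\min(Y,t_k)\,u$. By the divergence theorem, as in Flaxman et al. (2005), the conditional mean of $\xi_k$ is $\mathbb E\nabla\varphi_{t_k}(X)$. Here $X$ is uniform on the ball with center $(1-\rho)x_k$ and radius $\rho$, so $|X-x_k|\le2\rho$.

Set $x_{k+1}=\Pi(x_k+\eta\xi_k)$ with $\eta=\rho^3/D^2$, for $K=\lceil D^2/\rho^4\rceil$ steps. Let $y$ maximize $f_b$. Expanding $|y-x_{k+1}|^2$ and summing gives
$$\frac1K\sum_{k<K}\langle\xi_k,y-x_k\rangle\le\frac1{2\eta K}+\frac{\eta D^2}{2\rho^2}\le\rho.$$
Let $x_b$ be the average of $x_0,\dots,x_{K-1}$. Since $f_b(y)\le\varphi_{t_k}(y)-b(t_k)$, inequalities (3) and (4) and concavity yield $\mathbb E[f_b(y)-f_b(x_b)]\le6\rho$. By Markov's inequality, this gap is at most $48\rho$ with probability at least $7/8$.

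*Step 4: conclusion.* Take the list $(x_b)_{b\in\mathcal G}$. Some $b$ is within $\rho$ of $G_{P_{x^*}}$, and for this $b$ we have $\max f_b\ge-\rho$. With probability at least $7/8$,
$$G_{P_{x_b}}\ge b-49\rho\ge G_{P_{x^*}}-\delta.$$
Step 1 and Section 2.3 give the required accuracy. The budget is at most $C|\mathcal G|D^2\rho^{-6}$. ∎

**Proof of Proposition 3.** Let $E_v$ be the event that a query or the returned point lies outside $S_v$. Success under $\Phi_v$ implies $E_v$.

Consider the reference experiment in which the answer at $x$ is drawn from $P_x^0$. It can be coupled with the experiment under $\Phi_v$ until the first query outside $S_v$, so $E_v$ has the same probability in both. Under the stronger hypothesis, the same coupling with $\Phi^0$ works for every $m$.

Now draw $v$ uniformly. For either index set and every $x\in\mathcal X$, we have $\mathbb P(|\langle v,x\rangle|>s)\le2e^{-Ds^2/2}$. The reference experiment is independent of $v$, so a union bound gives $3/4\le2(T+1)e^{-Ds^2/2}$. ∎

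**Proof of Proposition 4.** Write $x=tv+x_\perp$. Then $\Phi_v$ is the sum of $-\kappa|x_\perp|^2/2$ and a continuously differentiable function of $t$ with derivative
$$-\lambda R\sin(\Theta+\lambda\bar t)-\kappa\bar t.$$
This derivative is nonincreasing because $\lambda^2R\le\kappa$. Hence $\Phi_v$ is concave. Its gradient has norm at most $\lambda R+\kappa|\bar tv+x_\perp|\le1$.

The first bracket in (2) equals $\sqrt{1+\lambda^2(t-\bar t)^2}\,\cos(\Theta+\theta)$ for a deterministic angle $\theta$, which gives the stated law. The second bracket lies in $[0,1]$. The condition on $M$ therefore ensures that $\Phi_v$ takes values in $[0,1]$. ∎

**Proof of Proposition 5.** Suppose that no such pair exists. By contracting towards $1/2$ and using continuity, we get
$$\psi(M+R\cos\Theta)\le\psi(M)\quad\text{whenever }0\le M-R\le M+R\le1. \tag{5}$$
We deduce that $\psi$ is risk-averse, using the sweeping construction of Chacon and Walsh (1976).

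*Step 1: sweeping an interval.* Let $0\le\alpha<\beta\le1$ and let $M_0$ take values in $[0,1]$. With independent uniform phases, define
$$R_n=\big(\min(M_n-\alpha,\beta-M_n)\big)_+,\qquad M_{n+1}=M_n+R_n\cos\Theta_n.$$
This bounded martingale converges to some $M_\infty$. Its increments are orthogonal, so $\sum\mathbb ER_n^2<\infty$ and $R_n\to0$ almost surely. Hence $M_\infty\in\{\alpha,\beta\}$ if $M_0\in(\alpha,\beta)$, and $M_\infty=M_0$ otherwise.

Since $\mathbb E[M_\infty\mid M_0]=M_0$, the curve $G$ of $M_\infty$ is that of $M_0$ with its arc over $[\alpha,\beta]$ replaced by the chord. By (5) and continuity, this replacement does not increase $\psi$.

*Step 2: reaching any dominated law.* Let $G_P\le G_Q$. Choose $c$ with $G_Q(c)=G_P(1)$, and let $Q_0$ be the law of $\min(Y,c)$ for $Y\sim Q$. Monotonicity gives $\psi(Q_0)\le\psi(Q)$. Moreover $G_{Q_0}=\min(G_Q,G_P(1))\ge G_P$, with equality at $0$ and $1$.

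Write $G_P=\inf_{j\ge1}\ell_j$ with affine functions $\ell_j$, and define $Q_j$ inductively as follows. The concave function $G_{Q_{j-1}}-\ell_j$ is nonpositive at $0$ and $1$. The set where it is positive is thus empty, or an interval at whose endpoints it vanishes. By Step 1, $\min(G_{Q_{j-1}},\ell_j)$ is the curve of a law $Q_j$ with $\psi(Q_j)\le\psi(Q_{j-1})$.

The concave functions $G_{Q_j}$ decrease to $G_P$, so their derivatives $1-F_{Q_j}$ converge almost everywhere to $1-F_P$. Hence $\mathcal W_1(Q_j,P)\to0$ and $\psi(P)\le\psi(Q)$. This contradicts the hypothesis on $\psi$. ∎

**Proof of Proposition 6.** Since $\psi$ is monotone and nonconstant, $\psi(0)<\psi(1)$. Let $U$ be uniform on $[0,1]$ and put
$$H(u)=\frac un+\Big(1-\frac1n\Big)u^n,\qquad Y_\theta=(1-\theta)H(U)+\theta\big(1-H(1-U)\big),\qquad\theta\in[0,1].$$
For $n$ large enough, $f(\theta)=\psi(Y_\theta)$ is continuous, nondecreasing and nonconstant. Each $Y_\theta$ is the image of $U$ under a smooth bijection of $[0,1]$ with derivative at least $1/n$. The densities of the $Y_\theta$ are therefore bounded below and Lipschitz in $\theta$, uniformly on $[0,1]$. This gives $\mathrm{KL}(Y_\theta,Y_{\theta'})\le C(\theta-\theta')^2$, where $C$ depends on $\psi$.

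Choose integers $3\le i<p$ with $f((i+1)/p)>f(i/p)$, and let $\varepsilon_0$ be the difference. Define
$$\Phi_v(x,U)=Y_{(i-1+2\langle v,x\rangle)/p}.$$
This black box is affine and belongs to $\mathcal C_D$. A regret below $\varepsilon_0$ forces $\langle v,\hat x\rangle>1/2$. A successful algorithm thus satisfies $\mathbb E\langle v,\hat x\rangle\ge1/8$ and $\mathbb E\langle v,\hat x\rangle^2\ge3/16$.

*The case $m=1$.* Take $v$ uniform on $\{\pm D^{-1/2}\}^D$, and let $v^j$ be $v$ with coordinate $j$ flipped. Let $K_j(v)$ be the divergence between the experiments under $v$ and $v^j$. The chain rule gives $\sum_jK_j(v)\le CT/D$. The squared Hellinger distance is at most the divergence, so Cauchy–Schwarz gives
$$|\mathbb E_v\hat x_j-\mathbb E_{v^j}\hat x_j|\le\sqrt{2K_j(v)\big(\mathbb E_v\hat x_j^2+\mathbb E_{v^j}\hat x_j^2\big)}.$$
Multiply by $1/(2\sqrt D)$, sum over $j$, average over $v$, and apply Cauchy–Schwarz again. This yields $1/8\le\mathbb E\langle v,\hat x\rangle\le\sqrt{CT}/D$.

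*General $m$.* We may assume $T<D$. Take $v=\Gamma/|\Gamma|$ with $\Gamma\sim\mathcal N(0,I)$, and reveal $\langle\Gamma,x\rangle$ and $|\Gamma|$ at each query. This only helps the learner. Treat $\hat x$ as one more query, and orthonormalize the queries as they arrive, adding arbitrary new directions when they are dependent.

Given the past, the component of $v$ orthogonal to the earlier queries has a rotation-invariant law. The coordinates of $v$ in this adaptive basis are therefore distributed as in a fixed basis. Hence $3/16\le\mathbb E\langle v,\hat x\rangle^2\le(T+1)/D$. ∎

**Proof of Theorem 7.** The risk-averse case follows from Propositions 2 and 6, and the bound $e^{O(D)}$ from Section 2.3. Two lower bounds remain. None of the parameters chosen below depends on $D$.

*Case 1: $\psi$ is monotone but not risk-averse.* Take $b$ and $(M,R)$ from Proposition 5, so that $b\le1/2$ and $R\le1/2$. Let $f(a)=\psi(M+aR\cos\Theta)$. By continuity, $f(a_0)<f(1)$ for some $a_0\in(0,1)$.

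Define $\lambda>0$ by $(1+\lambda^2)^{n/2}=1/a_0$, with $n$ so large that $\lambda^2\le b$. One of the numbers $a=a_0(1+\lambda^2)^{i/2}$, $0\le i<n$, satisfies $f(a\sqrt{1+\lambda^2})>f(a)$. Proposition 4 applies to $(M,aR)$ with $\kappa=\lambda^2/2$.

On $S_v$ the law does not depend on $v$, and monotonicity gives $g\le f(a)$. As $s\to0$, continuity gives $g(v)\to f(a\sqrt{1+\lambda^2})$. Fix $s>0$ such that $\varepsilon_0=g(v)-f(a)>0$, and apply Proposition 3.

*Case 2: $\psi$ is not monotone.* The quantile coupling provides variables $Y_1\le Y_0$ in $[0,1]$ with $\psi(Y_1)>\psi(Y_0)$. Let $Y_\theta=(1-\theta)Y_0+\theta Y_1$. For some $\theta\in\{0,1/2\}$ we have $\psi(Y_{\theta+1/2})>\psi(Y_\theta)$. Define
$$\Phi_v(x,\cdot)=Y_\theta-(Y_0-Y_1)\big(\langle v,x\rangle-\tfrac12\big)_+.$$
This black box belongs to $\mathcal C_D$. It equals $Y_\theta$ on the slab with $s=1/2$, and $Y_{\theta+1/2}$ at $v$. Proposition 3 applies for every $m$. ∎

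**Proof of Proposition 8.** Let $V=\{\pm D^{-1/2}\}^D$, $z(x)=(x,-x)\in\mathbb R^{2D}$ and $\kappa=1/(128D^2)$. For $v\in V$ put
$$c_v(x)=1-|x|^2+\tfrac1{64}\big(1-16|x-v|^2\big)_+^2.$$
The last term has a Lipschitz gradient and a Hessian at most $2I$, so $c_v$ is concave. This term vanishes on the slab with $s=3/4$.

Scenario $0$ has probability $1/2$ and reward $1/8+\kappa c_v(x)$. Each scenario $i\in\{1,\dots,4D\}$ has probability $1/(8D)$ and reward
$$\frac14+\frac i{8D}+(-1)^{i+1}\frac{z_{\lceil i/2\rceil}(x)}{16\sqrt D}.$$
This defines $\Phi_v\in\mathcal C_D$. At points of $V$, the rewards are nondecreasing in the index of the scenario.

Let $L_P(u)=\int_0^uF_P^{-1}=\max_t\big(G_P(t)-(1-u)t\big)$. As a function of $P$, it is $1$-Lipschitz and risk-averse. Also, $L_P(u)\le\mathbb E[Y\mathbf 1_E]$ for $Y\sim P$ and every event $E$ of probability $u$. For $j\le2D$, take for $E$ the scenarios $0,\dots,2j-1$, and let $u_j$ be their total probability. We get
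$$L_{P_x}(u_j)\le\lambda_j+\tfrac\kappa2c_v(x)+\kappa\sqrt D\,z_j(x),$$
where the constant $\lambda_j$ does not depend on $v$ or $x$. Equality holds for $x\in V$. Define
$$\psi(P)=\max_{w\in V}\min_{j\le2D}\big[L_P(u_j)-\lambda_j-\kappa\sqrt D\,z_j(w)\big].$$
This functional is $1$-Lipschitz and risk-averse. It satisfies $g(v)\ge\kappa/128=2^{-14}D^{-2}$, and
$$g(x)\le\tfrac\kappa2c_v(x)-\kappa\sqrt D\min_{w\in V}\|x-w\|_\infty.$$
For $w\in V$ we have $(1-|x|^2)/2\le1-|x|\le\sqrt D\|x-w\|_\infty$. Hence $g\le0$ on $S_v$, and the last statement of Proposition 3 applies. ∎

### A.2 Proofs related to two evaluations per scenario

**Proof of Proposition 9.** The tree has fewer than $2^{K+1}$ nodes, each costing at most $2n$ evaluations. This gives the bounds on the budget and on the list.

*Step 1: estimating the matrix.* At a node $x$, let $\gamma=\nabla\Phi(X,\omega)$ and $\Sigma=\mathbb E\gamma\gamma^\top$. Then $\operatorname{tr}\Sigma\le1$. Since $u$ is independent of $\gamma$, the Gaussian fourth moment formula gives
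$$\tfrac12\mathbb E\big[\langle\gamma,u\rangle^2(uu^\top-I)\big]=\Sigma.$$
Fix a unit vector $w$. Truncating $\langle\gamma,u\rangle^2$ at $B$ changes the quadratic form at $w$ by at most
$$\mathbb E\big[\langle\gamma,u\rangle^4\,|\langle u,w\rangle^2-1|\big]/B\le C/B.$$

Next fix $\omega$ and $u$. If $h|u|\le\rho/2$, concavity gives
$$0\le\langle\gamma,u\rangle-\Delta\le\langle\nabla\Phi(X,\omega),u\rangle-\langle\nabla\Phi(X+hu,\omega),u\rangle.$$
The laws of $X$ and $X+hu$ are within $Dh|u|/\rho$ in total variation, and $|\langle\nabla\Phi,u\rangle|\le|u|$. Hence
$$\mathbb E_X|\langle\gamma,u\rangle-\Delta|\le2Dh|u|^2/\rho.$$
If $h|u|>\rho/2$ this bound also holds, because the left side is at most $|u|$. The map $z\mapsto\min(z^2,B)$ is $2\sqrt B$-Lipschitz, so in operator norm
$$\|\mathbb EW-\Sigma\|\le C/B+C\sqrt B\,D^2h/\rho.$$

Finally, $|w^\top Ww|\le B(\langle u,w\rangle^2+1)/2$, so $w^\top Ww$ has subexponential norm at most $CB$. Apply Bernstein's inequality on a $1/4$-net of the sphere with at most $9^D$ points (Vershynin, 2018, Sections 2.8 and 4.4). For $n\ge D$ this gives $\mathbb E\|\bar W-\mathbb EW\|\le CB\sqrt{D/n}$.

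By the definition of $\hat\Sigma$, we have $\|\hat\Sigma-\Sigma\|\le2\|\bar W-\Sigma\|$. Choosing $C_1$, and then $C_2$ and $C_3$, large enough yields
$$\mathbb E\|\hat\Sigma-\Sigma\|\le\rho^2/4. \tag{6}$$

*Step 2: a good branch.* From $x_0=0$, follow at each node the child whose step has a nonnegative inner product with $y-x_k$. The node $x_k$ depends only on the draws at its ancestors, so (6) holds conditionally on it. We have
$$|y-x_{k+1}|^2\le|y-x_k|^2-2\rho|\langle\xi_k,y-x_k\rangle|+\rho^2|\xi_k|^2.$$
Write $\|z\|_S=(z^\top Sz)^{1/2}$. Given $x_k$ and $\hat\Sigma_k$, the mean of $|\langle\xi_k,y-x_k\rangle|$ is $\sqrt{2/\pi}\,\|y-x_k\|_{\hat\Sigma_k}$, and the mean of $|\xi_k|^2$ is at most $1$. Summing over $k$ gives
$$\frac1K\sum_{k<K}\mathbb E\|y-x_k\|_{\hat\Sigma_k}\le\sqrt{\frac\pi2}\,\frac{1+K\rho^2}{2K\rho}\le2\rho.$$
Since $|y-x_k|\le2$, inequality (6) shows that replacing $\hat\Sigma_k$ by $\Sigma_k$ adds at most $\rho$.

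*Step 3: conclusion.* At every node, $|X-x|\le3\rho/2$. By (3) and Minkowski's inequality,
$$\Big(\mathbb E_\omega\big(\Phi(y,\omega)-\Phi(x_k,\omega)\big)_+^2\Big)^{1/2}\le\|y-x_k\|_{\Sigma_k}+3\rho.$$
The minimum over $k<K$ of the left side thus has mean at most $6\rho$. Markov's inequality concludes the proof. ∎

**Proof of Theorem 10.** Let $\psi$ be monotone, and apply Proposition 9 with $y=x^*$ and $\rho=\delta/48$. For the resulting point $x$, the variable $Y=\max(\Phi(x^*,\cdot),\Phi(x,\cdot))$ is within $\delta$ of $\Phi(x,\cdot)$ in $L^1$. Hence
$$g(x^*)\le\psi(Y)\le g(x)+\varepsilon/3,$$
and Section 2.3 gives the upper bound. The linear lower bound is Proposition 6. If $\psi$ is not monotone, use Section 2.3 and Case 2 of the proof of Theorem 7. ∎

### A.3 Proofs related to quantiles

**Proof of Theorem 11.**

(i) Apply Proposition 9 with $y=x^*$ and $\rho=a\sqrt b/48$. With probability at least $7/8$, Markov's inequality shows that some candidate $x$ satisfies $\mathbb P_\omega(\Phi(x,\omega)<\Phi(x^*,\omega)-a)\le b$. Then $F_x(t-a)\le F_{x^*}(t)+b$ for all $t$, and so $q_x(\tau-2b)\ge q_{x^*}(\tau-3b)-a$.

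As in Section 2.3, estimate the distribution functions of all candidates within $b$. Return the candidate with the largest empirical quantile $\hat q$ of order $\tau-b$. With probability at least $7/8$,
$$q_{\hat x}(\tau)\ge\hat q_{\hat x}(\tau-b)\ge\hat q_x(\tau-b)\ge q_x(\tau-2b).$$

(ii) The upper bound is (i) with $a=\varepsilon/2$ and $b=\tau\varepsilon/12$.

For the lower bound, let $p=\min(1,3\tau/2)$. With probability $p$ take $(M,R)=(1/2,1/4)$. Otherwise take $R=0$ and $M$ uniform on $[3/4,1]$. Proposition 4 applies with $\lambda=1$, $\kappa=1/4$ and $s=1/10$.

Up to a shift, $P_x$ is the law of $M+rR\cos\Theta$ for some $r\in[1,\sqrt2]$. Its $\tau$-quantile is $1/2+r\sigma/4$, where $\sigma=-\cos(\pi\tau/p)\ge1/2$. The uniform component does not interfere: it is present only if $p<1$, and then $\sigma=1/2$ and the quantile is below $3/4$. On the part of the support below the quantile, the density is at least $4p/(\pi\sqrt2)\ge\tau/2$. Thus $\Phi_v$ belongs to the stated class.

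On $S_v$ we have $g\le1/2+\sigma/4$, whereas $g(v)=1/2+(\sigma\sqrt{1.81}-0.095)/4$. The difference is at least
$$\tfrac14\Big(\tfrac12\big(\sqrt{1.81}-1\big)-0.095\Big)>\tfrac1{60}.$$
Proposition 3 concludes the proof. ∎

**Proof of Theorem 12.** Put $k=D+1-m\in\{1,\dots,D\}$. Constants may depend on $D$, $\tau$ and $\Lambda$.

*Step 1: the upper bound.* We estimate $F_x(t)$ uniformly, using many design points for the fine scales in $t$ and many samples for the coarse ones. This is in the spirit of multilevel Monte Carlo (Giles et al., 2015).

Write $x=(x',x'')\in[-1,1]^k\times[-1,1]^{m-1}$. Evaluating one scenario at $(x',0)$ and at the $m-1$ points $(x',e_i)$ reveals $\Phi(x',x'',\omega)$ for every $x''$.

Fix a small $\varepsilon>0$. Let $\ell_j=2^{-j}$ for $0\le j\le J=\lceil\log_2(1/\varepsilon)\rceil$. With $\zeta$ standard normal, put $S_j(w)=\mathbb P(\ell_j\zeta\ge w)$, $h_0=S_0$ and $h_j=S_j-S_{j-1}$. Define $H_j(x,t)=\mathbb Eh_j(\Phi(x,\omega)-t)$. The upper bound on the densities gives
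$$\Big|F_x(t)-\sum_{j\le J}H_j(x,t)\Big|\le\Lambda\varepsilon,\qquad\mathbb Eh_j(\Phi(x,\omega)-t)^2\le C\ell_j.$$

We use two facts about interpolation at $n+1$ Chebyshev points of $[-1,1]$ (Trefethen, 2013, Theorems 8.2 and 15.2). First, the interpolation operator has norm at most $1+\log(n+1)$. Second, for a function that is analytic and bounded by $4$ on the strip $|\operatorname{Im}w|\le\ell$, the error is at most $16\ell^{-1}(1+\ell)^{-n}$.

The function $h_j$ is entire and bounded by $4$ on the strip of half-width $\ell_j$. Since $|Z_i|\le1$, the same holds for $H_j$ in each coordinate of $x'$. Tensor interpolation in $x'$ of degree $n_j=\lceil C\ell_j^{-1}\log(1/\varepsilon)\rceil$ therefore has error at most $C\varepsilon\log^k(1/\varepsilon)$.

At each of the $(n_j+1)^k$ nodes, estimate $H_j$ by an average over $\lceil C\ell_j\varepsilon^{-2}\log(1/\varepsilon)\rceil$ scenarios. The summands are bounded by $1$, have variance at most $C\ell_j$, and are $C/\varepsilon$-Lipschitz in $(x'',t)$. Apply Bernstein's inequality on a grid of mesh $\varepsilon^2$, using $\ell_j\ge\varepsilon/2$. With probability at least $3/4$, all these averages are $C\varepsilon$-accurate, uniformly in $x''$ and $t\in[0,1]$.

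Interpolating and summing over $j$ gives an estimate with
$$\sup_{x,t}|\hat F_x(t)-F_x(t)|\le C\varepsilon\log^{k+1}(1/\varepsilon).$$
By the lower bound on the densities, $\inf\{t\in[0,1]:\hat F_x(t)\ge\tau\}$ estimates $q_x(\tau)$ uniformly with an error of the same order. An $\varepsilon$-maximizer of this estimate has a regret of that order too. The budget is at most
$$C\varepsilon^{-2}\log^{k+1}(1/\varepsilon)\sum_{j\le J}\ell_j^{1-k}\le C\varepsilon^{-(k+1)}\log^{k+2}(1/\varepsilon).$$
Solving for $\varepsilon$ gives the upper bound.

*Step 2: a family of hard instances.* Let $\vartheta=\min(\tau,1-\tau)/16$ and $q_0=1/4+\tau/2$. In the reference model, $A$ is uniform on $[1/4,3/4]$, and $Z$ is independent of $A$ with density
$$\pi(z)\propto\big(\vartheta^2/D-|z|^2\big)_+^{2D}.$$
The point $q_0$ is at distance at least $8\vartheta$ from $1/4$ and $3/4$, and $|\langle x,Z\rangle|\le\vartheta$ on $\mathcal X$. Every $P_x$ thus has $\tau$-quantile $q_0$. Its density is at most $2$, and equals $2$ within $7\vartheta$ of $q_0$.

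Choose a smooth function $\chi$ supported in $[-1,1]$ such that $w=\chi^{(D)}$ satisfies $|w|\le1/2$ and $\int_{-\infty}^0w=-c_0<0$. For $y\in\mathcal X$ and $0<\ell\le\vartheta$, define model $y$ by multiplying the density of $(A,Z)$ by
$$1+w\Big(\frac{A+\langle y,Z\rangle-q_0}\ell\Big).$$
The result is a probability density because $\int w=0$. In model $y$, every $P_x$ has density at most $3$, and at least $1$ within $7\vartheta$ of $q_0$. Its quantile is within $2\ell$ of $q_0$, so Assumption 2 holds. Moreover $F_y(q_0)=\tau-2c_0\ell$, which gives
$$q_y(\tau)\ge q_0+2c_0\ell/3. \tag{7}$$

*Step 3: the information in one round.* Let $L$ be a proper affine subspace that meets $\mathcal X$. Write $y=y_L+ru$, where $y_L$ is the projection of $y$ on $L$, $u$ is a unit normal to $L$, and $0\le r\le2\sqrt D$. All rewards on $L$ are functions of $V=A+\langle y_L,Z\rangle$ and of the component $Z_\perp$ of $Z$ orthogonal to $u$.

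The likelihood ratio of $(V,Z_\perp)$ with respect to the reference model is $1+\eta$, where
$$\eta=\mathbb E_0\Big[w\Big(\frac{V+r\langle u,Z\rangle-q_0}\ell\Big)\Bigm|V,Z_\perp\Big].$$
The variable $\eta$ vanishes unless $|V-q_0|\le3\vartheta$. On that range the reference density of $(V,Z)$ is exactly $2\pi(z)$, because $|\langle y_L,Z\rangle|\le3\vartheta$. For $r>0$, integrating by parts $D$ times along $u$ gives
$$\eta=\Big(-\frac\ell r\Big)^D\,\mathbb E_0\Big[\chi\Big(\frac{V+r\langle u,Z\rangle-q_0}\ell\Big)\frac{\partial_u^D\pi(Z)}{\pi(Z)}\Bigm|V,Z_\perp\Big].$$
The ratio $(\partial_u^D\pi)^2/\pi$ is bounded on the support of $\pi$. Apply Jensen's inequality to both expressions for $\eta$ and integrate first in $V$. This yields
$$\mathbb E_0\eta^2\le C\ell\min\big(1,(\ell/r)^{2D}\big). \tag{8}$$

*Step 4: the lower bound.* The queries of one round lie in an affine subspace of dimension $m-1$, that is, of codimension $k$. Since $|\eta|\le1/2$ and $\mathbb E_0\eta=0$, the divergence from the reference model to model $y$ in this round is at most $-\mathbb E_0\log(1+\eta)\le\mathbb E_0\eta^2$.

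Draw $y$ uniformly in $\mathcal X$. As $2D>k$, the average of (8) is at most $C\ell^{k+1}$ for every such subspace. By the chain rule, the average divergence over the whole experiment is at most $CT\ell^{k+1}$. Take $\ell=cT^{-1/(k+1)}$ with $c$ small. Pinsker's inequality then bounds the average total variation distance by $1/8$.

In the reference model, $\hat x$ is independent of $y$, so $|\hat x-y|<1/8$ has probability at most $1/8$. Hence there is a $y$ such that, in model $y$, we have $|\hat x-y|\ge1/8$ with probability at least $3/4$.

Finally, let $|x-y|\ge1/8$. Inequality (8) with $L=\{x\}$ shows that the law $P_x$ in model $y$ is within $C\ell^{3/2}$ of its reference value in total variation. Thus $q_x(\tau)\le q_0+C\ell^{3/2}$. By (7), such a point has regret at least $c_0\ell/2$ when $T$ is large. ∎
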